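\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Variational Principle\\ for Hyperbolic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-discrete optimal transport divides a continuous distribution among finitely many points at the least cost. Ng and Gu showed that on a compact hyperbolic manifold, with the cost $\ln\cosh d$, the optimal cells are given by a height vector that minimizes a convex energy and is unique up to a constant. In this paper, we derive their theorem from one pointwise inequality, which places a continuous function between two step functions. Integrating it gives the gradient and the convexity of the energy. Its equality case gives uniqueness, because a continuous function with finitely many values on a connected set is constant. The proof needs no Hessian, duality theorem or adjacency graph, and it covers noncompact manifolds and discontinuous densities. On a compact manifold, we also show that the heights are unique for every target exactly when the source has connected support.
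\end{abstract}

\section{Introduction}

Optimal transport (OT) asks for the cheapest way to move one distribution of mass onto another. When the target consists of finitely many points, a solution is a decomposition of the source into cells, and the cells are described by one real number for each target point. These numbers are called heights. They can be computed by convex optimization, which makes the semi-discrete problem useful in geometry processing.

Closed surfaces of genus at least two carry hyperbolic metrics, so transport on such surfaces leads to hyperbolic geometry. Ng and Gu \cite{ng} studied the following problem for compact manifolds and continuous densities.

\begin{problem}[Semi-discrete Transport on a Hyperbolic Manifold]\label{prob}
Let $M=\mathbb H^m/\Gamma$, where $\Gamma$ is a discrete group of isometries acting freely, and put $c(x,y)=\ln\cosh d_M(x,y)$. The source $\mu$ is a probability measure on $M$, absolutely continuous with respect to the Riemannian volume. The target is a probability measure $\nu=\sum_{i=1}^k\nu_i\delta_{p_i}$, with distinct points $p_i\in M$ and all $\nu_i>0$. Minimize
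\[
\int_M c(x,T(x))\,d\mu(x)
\]
over the measurable maps $T:M\to M$ with $T_\#\mu=\nu$.
\end{problem}

Their main theorem \cite[Theorem 4.3]{ng} has four assertions. Heights with the prescribed cell masses exist, they are unique up to a common constant, they minimize a convex energy, and their cells solve Problem \ref{prob}. The proof goes through Fuchsian convex polyhedra, the Brunn--Minkowski inequality and a formula for the Hessian of the energy.

One hypothesis needs attention. The statement in \cite{ng} asks only for a continuous density, but Step 1 of its proof takes the density to be positive. Without some such assumption the uniqueness assertion is false. We prove uniqueness whenever $\mu$ has connected support, which includes all positive densities, and we prove the other three assertions without this condition.

Our approach is to compare the upper envelopes of two height vectors point by point, before integrating. The integrated comparison is classical \cite{aha,kmt}. Its pointwise form also yields uniqueness, for which the earlier proofs in Section \ref{sec:related} need a separate and longer argument.

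The contributions are these:
\begin{itemize}
\item We give a self-contained proof of the whole theorem, in which the strongest analytic tool is dominated convergence (Theorem \ref{thm:main}).
\item The same proof removes the compactness of $M$ and the continuity of the density.
\item We show that, for compact $M$, connected support is necessary for the heights to be unique for every target (Proposition \ref{prop:sharp}).
\end{itemize}

Section \ref{sec:background} fixes notation, and Section \ref{sec:related} describes the earlier proofs and what we take from them. Section \ref{sec:main} contains the proof. Section \ref{sec:examples} gives examples and a comparison, and Section \ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Optimal Transport}

We work in the setting of Problem \ref{prob} and write $P=\{p_1,\dots,p_k\}$. A vector $h\in\mathbb R^k$ is also regarded as the function $p_i\mapsto h_i$ on $P$, and the measure $\nu$ as the vector $(\nu_1,\dots,\nu_k)$. The constraint $T_\#\mu=\nu$ means that $\mu(T^{-1}(p_i))=\nu_i$ for all $i$. It implies that $T(x)\in P$ almost everywhere and that $\int h\circ T\,d\mu=\nu\cdot h$. The support $\supp\mu$ is the smallest closed set of full $\mu$-measure.

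\subsection{Hyperbolic Geometry}

We use the Lorentzian product $\langle y,z\rangle_H=y_1z_1+\dots+y_mz_m-y_{m+1}z_{m+1}$ and the hyperboloid model
\[
\mathbb H^m=\{y\in\mathbb R^{m+1}:\langle y,y\rangle_H=-1,\ y_{m+1}>0\},\qquad \cosh d_H(y,z)=-\langle y,z\rangle_H .
\]
The covering map $\pi:\mathbb H^m\to M$ is a local isometry with countable fibers. Distance in $M$ is the distance to a nearest lift, so
\begin{equation}\label{eq:lift}
e^{c(\pi(y),p)}=\min_{a\in\pi^{-1}(p)}\bigl(-\langle y,a\rangle_H\bigr).
\end{equation}
The vector $y$ is never tangent to $\mathbb H^m$ at $y$. Hence a linear hyperplane meets $\mathbb H^m$ transversally, and the intersection has volume zero.

\section{Related Work}\label{sec:related}

\subsection{Optimal Transportation}

The variational approach to cells of prescribed mass goes back to Aurenhammer, Hoffmann and Aronov \cite{aha}. Gu, Luo, Sun and Yau \cite{glsy} developed it through convex geometry and the Hessian of the energy. Kitagawa, M\'erigot and Thibert \cite[Section 2]{kmt} treat continuous costs whose bisectors are null. They prove a supergradient inequality for the Kantorovich functional, and obtain differentiability from the description of supergradients by limits of gradients. A bound on the optimal heights appears, for example, in \cite[Lemma 2.1]{dgl}. The gradient formula and the existence result have counterparts in discrete choice theory \cite{nt,sf}.

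Uniqueness of the heights has been proved in several ways. One is to compute the kernel of the Hessian \cite{glsy,kmt,ng}. Another is to show that two optimal potentials have the same derivative and then integrate, as in \cite[Proposition 7.18]{sant}. Ford \cite{ford} recently extended this method to rectifiably connected supports.

Two other works are closer to ours. Gei\ss, Klein, Penninger and Rote \cite{gkpr} give an elementary treatment on bounded open subsets of Euclidean space, without the convex energy. They prove existence by a descent argument for the sum of squared mass errors. For path-connected sets they prove uniqueness by a strict monotonicity lemma, raising groups of heights in stages. Staudt, Hundrieser and Munk \cite[Theorem 1 and Example 3]{shm} prove uniqueness for continuous costs when one measure has finite support and the other has connected support. They start from Kantorovich duality and link the values of a potential through contact points of an optimal plan.

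The shortest earlier route we know to the whole theorem therefore combines \cite[Section 2]{kmt}, a bound on the heights, and \cite{shm}, after checking that hyperbolic bisectors are null.

We reuse several of these ideas. Inequality \eqref{eq:integrated} below is the supergradient inequality of \cite{aha,kmt}, with the opposite sign convention and written at both endpoints. Step 2 is the usual coercivity argument, and Step 4 is the argument of \cite{aha}. Subtracting a fixed envelope to avoid moment assumptions is a device from discrete choice theory \cite{sf}. A form of identity \eqref{eq:equality} is derived from duality in the proof of \cite[Lemma 5]{shm}. What we add is the observation that this identity follows by squeezing and at once implies uniqueness, since its left side is continuous and its right side has finite range. We do not know an earlier source for this shortcut.

\subsection{Hyperbolic Geometry}

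Fillastre \cite{fillastre} developed the Brunn--Minkowski theory of Fuchsian convex bodies. Bertrand \cite{bertrand} used Kantorovich duality to prescribe their Gauss curvature, which corresponds to transporting the volume measure to a general target. Ng and Gu \cite{ng} adapted the method of \cite{glsy} to this setting and obtained a Newton algorithm. The only geometric idea we take from this line of work is that bisectors lift to hyperplane sections. We prove it in Proposition \ref{prop:cells}.

\section{Hyperbolic Optimal Transport}\label{sec:main}

\subsection{Upper Envelopes and Cells}

\begin{definition}
The upper envelope, the cells and the cell masses of a height vector $\varphi\in\mathbb R^k$ are
\begin{align*}
u_\varphi(x)&=\max_{p\in P}\,\bigl(\varphi(p)-c(x,p)\bigr),\\
W_i(\varphi)&=\{x\in M:u_\varphi(x)=\varphi_i-c(x,p_i)\},\qquad \omega_i(\varphi)=\mu(W_i(\varphi)).
\end{align*}
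We put $T_\varphi(x)=p_i$, where $i$ is the least index with $x\in W_i(\varphi)$.
\end{definition}

The function $u_\varphi$ is continuous. The cells are closed and cover $M$, so $T_\varphi$ is a Borel map. These are the cells of \cite[Section 4.2]{ng}, written there as the sets on which $c(\cdot,p_i)-\varphi_i\le c(\cdot,p_j)-\varphi_j$ for all $j$.

\begin{proposition}\label{prop:cells}
For each $\varphi$, almost every point lies in exactly one cell. Consequently $\omega_i(\varphi)=\mu(T_\varphi^{-1}(p_i))$, and $\omega=(\omega_1,\dots,\omega_k)$ is continuous on $\mathbb R^k$.
\end{proposition}

\begin{proof}
Suppose that $\pi(y)\in W_i(\varphi)\cap W_j(\varphi)$ with $i\ne j$. By \eqref{eq:lift}, there are lifts $a$ of $p_i$ and $b$ of $p_j$ with
\[
\langle y,\ e^{-\varphi_i}a-e^{-\varphi_j}b\rangle_H=0 .
\]
The second vector is nonzero, since distinct points of $\mathbb H^m$ are not proportional. Thus $W_i(\varphi)\cap W_j(\varphi)$ lies in the projection of countably many hyperplane sections, and it is $\mu$-null.

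If $x$ lies in exactly one cell of $\varphi$, the maximum defining $u_\varphi(x)$ is strict, so $T_\psi(x)=T_\varphi(x)$ for all $\psi$ near $\varphi$. Dominated convergence gives the continuity of $\omega$.
\end{proof}

The rest of the proof rests on the next inequality.

\begin{proposition}\label{prop:squeeze}
For all $\varphi,h\in\mathbb R^k$, at every point of $M$,
\begin{equation}\label{eq:squeeze}
h\circ T_\varphi\ \le\ u_{\varphi+h}-u_\varphi\ \le\ h\circ T_{\varphi+h}.
\end{equation}
\end{proposition}

\begin{proof}
With $p=T_\varphi(x)$ we have $u_{\varphi+h}(x)\ge\varphi(p)+h(p)-c(x,p)=u_\varphi(x)+h(p)$. This is the left inequality. Replacing $(\varphi,h)$ by $(\varphi+h,-h)$ gives the right one.
\end{proof}

\subsection{Existence and Uniqueness of the Optimal Transport Map}

We can now prove the theorem of Ng and Gu in the generality of Problem \ref{prob}.

\begin{theorem}\label{thm:main}
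Let $M$, $\mu$ and $\nu$ be as in Problem \ref{prob}.
\begin{enumerate}
\item The energy
\[
E(\varphi)=\int_0^\varphi\sum_{i=1}^k\omega_i(\psi)\,d\psi_i-\sum_{i=1}^k\varphi_i\nu_i
\]
does not depend on the piecewise $C^1$ path of integration. It is convex and $C^1$ on $\mathbb R^k$.
\item There is a height vector $\varphi$ with $\mu(W_i(\varphi))=\nu_i$ for all $i$. Such vectors are exactly the minimizers of $E$, both on $\mathbb R^k$ and on the admissible space
\[
\Phi=\{\psi\in\mathbb R^k:\omega_i(\psi)>0\text{ for all }i\}.
\]
\item If $\supp\mu$ is connected, in particular if the density is positive, then $\varphi$ is unique up to adding a constant vector.
\item For any $\varphi$ as in part 2, the map $T_\varphi$ solves Problem \ref{prob}. If its cost is finite, as it is for compact $M$, then every solution equals $T_\varphi$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
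We prove the four parts in order.

\medskip\noindent\emph{Step 1: the energy.}
Put
\[
F(\varphi)=\int_M(u_\varphi-u_0)\,d\mu-\nu\cdot\varphi .
\]
The integrand is bounded by \eqref{eq:squeeze}. Integrating \eqref{eq:squeeze} gives
\begin{equation}\label{eq:integrated}
(\omega(\varphi)-\nu)\cdot h\ \le\ F(\varphi+h)-F(\varphi)\ \le\ (\omega(\varphi+h)-\nu)\cdot h .
\end{equation}
Since $\omega$ is continuous, the outer terms differ by $o(|h|)$. So $F$ is $C^1$ with $\nabla F=\omega-\nu$. By the left inequality $F$ lies above its tangent planes, so it is convex. As $F(0)=0$, integrating $\nabla F$ along any path from $0$ to $\varphi$ gives $E(\varphi)=F(\varphi)$.

\medskip\noindent\emph{Step 2: existence.}
Adding a constant vector to $\varphi$ does not change $F$, so it suffices to minimize over the closed set $Z=\{\varphi:\max_i\varphi_i=0\}$. Let $D$ be the diameter of $P$. Since $\ln\cosh$ is $1$-Lipschitz, $|c(x,p)-c(x,q)|\le D$ for all $p,q\in P$. For $\varphi\in Z$, choose $p$ with $\varphi(p)=0$. Then $u_\varphi\ge-c(\cdot,p)\ge u_0-D$, and therefore
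\[
E(\varphi)\ \ge\ -D+\sum_{i=1}^k\nu_i|\varphi_i| .
\]
All $\nu_i$ are positive, so $E$ attains its minimum. By Step 1, the minimizers on $\mathbb R^k$ are exactly the solutions of $\omega(\varphi)=\nu$. They lie in $\Phi$, so they are also exactly the minimizers on $\Phi$.

\medskip\noindent\emph{Step 3: uniqueness.}
Suppose that $\omega(\varphi)=\omega(\varphi+h)=\nu$. The outer terms of \eqref{eq:squeeze} then have the same integral $\nu\cdot h$, so
\begin{equation}\label{eq:equality}
u_{\varphi+h}-u_\varphi=h\circ T_\varphi\qquad\mu\text{-almost everywhere}.
\end{equation}
Call the left side $v$. It is continuous, so $v^{-1}(\{h_1,\dots,h_k\})$ is a closed set of full measure and contains $\supp\mu$. Having finitely many values on this connected set, $v$ is equal there to a constant $t$. Since $T_\varphi$ takes each value $p_i$ on a set of positive measure, \eqref{eq:equality} gives $h_i=t$ for all $i$.

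\medskip\noindent\emph{Step 4: optimality.}
If $\omega(\varphi)=\nu$, then $(T_\varphi)_\#\mu=\nu$ by Proposition \ref{prop:cells}. Let $S_\#\mu=\nu$ as well. By the definition of $T_\varphi$, for almost every $x$,
\[
c(x,T_\varphi(x))\ \le\ c(x,S(x))+\bigl[\varphi(T_\varphi(x))-\varphi(S(x))\bigr].
\]
The bracket is bounded and has integral zero, so $T_\varphi$ costs no more than $S$. If the costs are equal and finite, equality holds almost everywhere. Then $S(x)$ attains the maximum defining $u_\varphi(x)$, and Proposition \ref{prop:cells} gives $S=T_\varphi$ almost everywhere.
\end{proof}

Step 3 uses only that $\varphi\in\Phi$ and that the outer terms of \eqref{eq:squeeze} have equal integrals. For connected support it therefore shows that
\[
(\nabla E(\varphi+h)-\nabla E(\varphi))\cdot h>0
\]
whenever $\varphi\in\Phi$ and $h$ is not constant. Thus $E$ is strictly convex on every segment in $\Phi\cap\{\sum_i\varphi_i=0\}$, a property obtained in \cite{ng} from the Hessian.

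\section{Examples and Discussion}\label{sec:examples}

\subsection{Disconnected Supports}

It is well known that uniqueness can fail when a bisector runs through a gap in the support \cite[Section 5]{gkpr}. This happens for every source whose support is compact and disconnected.

\begin{proposition}\label{prop:sharp}
If $K=\supp\mu$ is compact and disconnected, then for some target $\nu$ as in Problem \ref{prob} the equation $\omega(\varphi)=\nu$ has two solutions whose difference is not constant.
\end{proposition}

\begin{proof}
Split $K$ into nonempty compact parts $A$ and $B$ at distance $\delta>0$. Choose a finite set $P\subset K$ such that every point of $K$ is within $\delta/2$ of $P$. Then $P$ meets both parts. Put $\nu=\omega(0)$. Each $W_i(0)$ contains a neighborhood of $p_i\in K$, so $\nu_i>0$.

Let $\varphi=t$ on $P\cap A$ and $\varphi=0$ on $P\cap B$, where $0<t<\ln\cosh\delta-\ln\cosh(\delta/2)$. For $x\in K$, some point of $P$ in the same part as $x$ costs at most $\ln\cosh(\delta/2)$, while all points in the other part cost at least $\ln\cosh\delta$. So, for both $\varphi$ and $0$, the maximum defining the envelope at $x$ is attained only in the part containing $x$. There $\varphi$ is constant. Hence $W_i(\varphi)\cap K=W_i(0)\cap K$ for all $i$, and $\omega(\varphi)=\nu$.
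\end{proof}

For example, a normalized sum of two smooth bumps with disjoint supports is a continuous density for which the heights are not always unique. The optimal map is still unique almost everywhere, by part 4 of Theorem \ref{thm:main}.

\subsection{Domains in Hyperbolic Space}

Take $\Gamma$ to be trivial, and let $\mu$ be the normalized area of a convex polygon in $\mathbb H^2$. This is the setting of the synthetic experiments in \cite[Section 5]{ng}. The theorem there concerns compact quotients and does not directly cover it. All four parts of Theorem \ref{thm:main} apply.

\subsection{Comparison of the Proofs}

Table \ref{tab} lists the main tool for each assertion in \cite{ng}, in the combination of general results described in Section \ref{sec:related}, and here. The optimality argument is the same in all three. Compared with the general results, the saving is in the first and last rows, which now come from the same two-line proposition.

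\begin{table}[h]
\centering\small
\caption{Main tool for each assertion}\label{tab}
\begin{tabular}{llll}
\toprule
 & Ng and Gu \cite{ng} & General results \cite{kmt,dgl,shm} & This paper\\
\midrule
Energy & Hessian, Brunn--Minkowski & superdifferential calculus & integral of \eqref{eq:squeeze}\\
Existence & analysis of $\partial\Phi$ & coercivity & coercivity\\
Uniqueness & kernel of the Hessian & duality, contact points & equality in \eqref{eq:squeeze}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We proved the variational principle for semi-discrete hyperbolic OT from the fact that bisectors are null and from one comparison of upper envelopes. The argument covers every absolutely continuous source on a complete hyperbolic manifold, and it gives unique heights when the support is connected.

Two directions lie outside this argument:
\begin{itemize}
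\item The Hessian formula of \cite{ng} is not part of their main theorem and is not reproved here. It is still needed for Newton's method.
\item For targets with infinitely many points, the function $h\circ T_\varphi$ need not have finite range, and Step 3 would need a further idea.
\end{itemize}

\end{document}
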